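\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\defn{\coloneqq}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ball{\mathbb{B}}
\def\Xcal{\mathcal{X}}
\def\Qcal{\mathcal{Q}}
\def\Scal{\mathcal{S}}
\def\xb{{\bm{x}}}
\def\yb{{\bm{y}}}
\def\zb{{\bm{z}}}
\def\ub{{\bm{u}}}
\def\vb{{\bm{v}}}
\def\wb{{\bm{w}}}
\def\eb{{\bm{e}}}
\def\rb{{\bm{r}}}
\def\db{{\bm{d}}}
\def\xib{{\bm{\xi}}}
\def\zerob{{\bm{0}}}
\def\Dsf{{\mathsf{D}}}
\def\Gsf{{\mathsf{G}}}
\def\Jsf{{\mathsf{J}}}
\def\Csf{{\mathsf{C}}}
\def\Ubf{{\mathbf{U}}}
\def\Ibf{{\mathbf{I}}}
\def\Lmax{L_{\mathsf{max}}}
\def\Mmax{M_{\mathsf{max}}}
\def\ebar{{\overline{\varepsilon}}}

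\title{An Inverse-Square Convergence Rate for\\Block Coordinate Plug-and-Play Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block coordinate plug-and-play (BC-PnP) solves blind inverse problems by applying an approximate minimum mean squared error (MMSE) denoiser to each group of unknowns. Gan et al.\ proved that the smallest squared gradient of its implicit objective is $O(1/t)$ after $t$ iterations, plus a multiple of the mean squared denoiser error. We improve $O(1/t)$ to $O(1/t^2)$ when the data-fidelity term is real analytic, as it is in blind deblurring and parallel MRI. The algorithm and the step-size range are unchanged, the denoiser errors need not vanish, and the implicit regularizer need not have a Lipschitz gradient. We then determine how far this rate is \emph{uniform in the prior}. For polynomial data-fidelity terms on $\R^n$, a given initial gap, and iterates in a given ball, the gradient norm decays like $(\log t/\log\log t)^{n-1}/t$, up to the error term, simultaneously for all priors. With $b$ blocks we prove a lower bound of the same form with exponent $n-b$. The two bounds match for the plug-and-play proximal gradient method, which is the case $b=1$. Sequential, reshuffled, and i.i.d.\ block selection are covered by one proof.
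\end{abstract}

\section{Introduction}

In a blind inverse problem, an image and the operator that measured it must be estimated together. Gan et al.~\cite{Gan2023} proposed to do so with \emph{block coordinate plug-and-play (BC-PnP)}. Each iteration of this method selects one group of unknowns, takes a gradient step on a data-fidelity term $g$, and applies a denoiser trained for that group. If the denoisers approximate MMSE estimators, the method is associated with an objective $f=g+h$, where $h$ is determined by the priors. The main theorem of~\cite{Gan2023} states that $t$ sequential passes over $b$ blocks give
\begin{equation}
\label{Eq:Old}
\min_{1\le i\le t}\|\nabla f(\xb^{ib})\|^2\le\frac{C_1}{t}\,(f(\xb^0)-f^\ast)+C_2\,\ebar_{tb}^2,
\end{equation}
where $\ebar_{tb}^2$ is the mean squared denoiser error along the run.

The rate in~\eqref{Eq:Old} is that of gradient descent on a general smooth nonconvex function. However, $f$ has much more structure. An MMSE denoiser sees its prior only through a Gaussian convolution, which is an entire function however rough the prior is. The usual data-fidelity terms of blind imaging are polynomials. We show that these two facts improve $1/t$ to $1/t^2$, even when the denoisers make errors at every iteration. We also show that a bound valid for all priors at once costs a logarithmic factor, and that such a factor is necessary.

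Section~\ref{Sec:Analysis} states the results. Complete proofs are in the supplementary material.

\section{Background}

\textbf{Blind inverse problems.} For an image $\vb$, operator parameters $\bm\theta$, and data $\yb$, the standard data-fidelity term is
\begin{equation}
\label{Eq:Blind}
g(\xb)=\tfrac12\|\yb-\bm A(\bm\theta)\vb\|^2,\qquad \xb=(\vb,\bm\theta).
\end{equation}
Blur kernels and coil sensitivities enter $\bm A(\bm\theta)$ linearly. In both applications of~\cite{Gan2023}, $g$ is therefore a polynomial of degree four in real coordinates. Its gradient is not globally Lipschitz, although~\eqref{Eq:Old} was proved under that hypothesis.

\textbf{Rates for PnP.} Gribonval~\cite{Gribonval2011} showed that MMSE denoisers are proximal operators, and Xu et al.~\cite{Xu2020} used this to analyze the PnP proximal gradient method. Pritchard and Parhi~\cite{Pritchard2026} identified $h$ as an upper Moreau envelope and obtained the rate $t^{-1/2}$ for the gradient norm, which is the rate in~\eqref{Eq:Old}. The same exponent is known for nonconvex cyclic block methods~\cite{Cai2023}. Restarted inertia improves it to $t^{-4/7}$ for score-based priors under Lipschitz Hessians~\cite{Renaud2025}. Other recent work treats mismatched denoisers with one block~\cite{Xu2026} and block methods with gradient-step denoisers and a line search~\cite{Porta2026}.

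\textbf{Length of descent curves.} The \L{}ojasiewicz inequality~\cite{Lojasiewicz1963,Kurdyka1998} implies that bounded descent sequences of analytic functions have finite length~\cite{Absil2005,Bolte2014}. Hurault et al.~\cite{Hurault2024} applied it to PnP with exact, analytic proximal denoisers, and Josz~\cite{Josz2023} obtained length bounds for gradient descent that are uniform in the initial point. These are the results closest to our Theorem~\ref{Thm:Fixed}: for one objective, exact steps, and bounded iterates, finite length already gives a smallest gradient norm of order at most $1/t$. They do not give a finite-time bound under persistent errors. They also give no uniformity over priors, since the \L{}ojasiewicz constants depend on the objective.

We borrow several ideas from this area. The integral of the inverse minimal slope and its relation to ``talweg'' curves come from~\cite{Kurdyka1998,Bolte2010}. D'Acunto and Kurdyka~\cite{DAcunto2021} used such curves to show that gradient trajectories of polynomials of degree $d$ in a ball have worst-case length of order $d^{n-1}$; Lemma~\ref{Lem:Talweg} adapts their argument to rational gradients. Studying near-critical values through polynomial approximation is an idea of Yomdin~\cite{Yomdin1983}. Our lower bound embeds a variant of Nesterov's Chebyshev--Rosenbrock function~\cite{Jarre2013} in a prior.

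\textbf{Our contributions.} \textbf{\emph{(1)}} We replace $1/t$ by $1/t^2$ in~\eqref{Eq:Old} for analytic $g$, with arbitrary denoiser errors, and prove the corresponding bound in expectation for random block selection. \textbf{\emph{(2)}} We remove the Lipschitz assumption on $\nabla h$ and localize the one on $\nabla g$, so that the theory applies to~\eqref{Eq:Blind} and to priors with bounded support. \textbf{\emph{(3)}} We prove a rate that is uniform over all priors, and a lower bound that matches it for $b=1$. To our knowledge, no rate faster than~\eqref{Eq:Old} with this uniformity was known for the method, even with one block and an exact denoiser.

\section{The Method and Its Implicit Objective}

Write $\xb=(\xb_1,\dots,\xb_b)\in\R^n$ with $\xb_i\in\R^{n_i}$, and let $\Ubf_i$ be the injection of the $i$th block into $\R^n$. Norms are Euclidean, and $\Ball_\rho$ is the closed ball of radius $\rho$ about the origin. At iteration $k\ge1$, BC-PnP selects an index $i_k$ and sets
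\begin{equation}
\label{Eq:Update}
\xb_i^k=\Dsf_{\sigma_i}\big(\xb_i^{k-1}-\gamma\nabla_ig(\xb^{k-1})\big)\quad\text{for } i=i_k,\qquad \xb_i^k=\xb_i^{k-1}\quad\text{for } i\ne i_k.
\end{equation}
The denoisers $\Dsf_{\sigma_i}$ are deterministic maps. They may change with $k$, which we suppress in the notation.

Let $p_i$ be the prior of block $i$ and let $q_i$ be the density of $p_i\ast\mathcal N(\zerob,\sigma_i^2\Ibf)$. Define
\[
\varphi(\zb)\defn\sum_{i=1}^b\varphi_i(\zb_i),\qquad \varphi_i\defn-\sigma_i^2\log\frac{q_i}{\sup q_i}\ \ge0.
\]
By Tweedie's formula, the exact MMSE denoiser $\Dsf^\ast=(\Dsf^\ast_{\sigma_1},\dots,\Dsf^\ast_{\sigma_b})$ is $\Dsf^\ast(\zb)=\zb-\nabla\varphi(\zb)$. The implicit regularizer is
\begin{equation}
\label{Eq:Reg}
h(\ub)\defn\frac1\gamma\Big(\varphi(\zb)-\frac12\|\zb-\ub\|^2\Big)\quad\text{for }\ub=\Dsf^\ast(\zb),
\end{equation}
with $h=+\infty$ off the range of $\Dsf^\ast$. Up to an additive constant, $f\defn g+h$ is the objective of~\cite{Gan2023}.

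An inexact denoiser can return a point at which $f$ is infinite. We therefore measure stationarity at the point that the exact denoiser would have returned. Fix $\zb^0\in\R^n$, and let $\zb^k$ record the latest input to each denoiser:
\[
\zb_i^k\defn\xb_i^{k-1}-\gamma\nabla_ig(\xb^{k-1})\quad\text{for } i=i_k,\qquad \zb_i^k\defn\zb_i^{k-1}\quad\text{for } i\neq i_k.
\]
Set $\ub^k\defn\Dsf^\ast(\zb^k)$ and $\eb^k\defn\xb^k-\ub^k$. If $f(\xb^0)<\infty$, as is needed for~\eqref{Eq:Old} to be informative, we choose $\zb^0$ so that $\eb^0=\zerob$. Otherwise one can start counting iterations once each block has been denoised. With $\eb^0=\zerob$ and exact denoisers, $\ub^k=\xb^k$ for all $k$.

\section{Convergence Analysis}
\label{Sec:Analysis}

We give a rate for fixed priors, then a rate that is uniform in the priors, and finally a lower bound. Four assumptions are used.

\begin{assumption}
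\label{As:Prior}
Each $p_i$ is a probability measure on $\R^{n_i}$ that is not supported on an affine hyperplane.
\end{assumption}
This makes $h$ differentiable on its domain. No density, moment, or tail condition is imposed.

\begin{assumption}
\label{As:Data}
The function $g$ is continuously differentiable on $\R^n$. There is a convex set $\Xcal$, containing all $\xb^k$ and $\ub^k$, on which $g$ is bounded below, $\nabla g$ is $L$-Lipschitz, and each $\nabla_ig$ is $\Lmax$-Lipschitz with respect to $\xb_i$.
\end{assumption}
The setting of~\cite{Gan2023} is $\Xcal=\R^n$. Proposition~\ref{Prop:Blind} below verifies Assumption~\ref{As:Data} for~\eqref{Eq:Blind}.

\begin{assumption}
\label{As:Error}
There are numbers $\varepsilon_k$ with $\|\Dsf_{\sigma_i}(\zb_i^k)-\Dsf^\ast_{\sigma_i}(\zb_i^k)\|\le\varepsilon_k$ for $i=i_k$ and all $k\ge1$.
\end{assumption}
We write $\ebar_t^2\defn(\|\eb^0\|^2+\varepsilon_1^2+\dots+\varepsilon_t^2)/t$. For $\eb^0=\zerob$ this is the quantity in~\eqref{Eq:Old}.

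\begin{assumption}
\label{As:Rule}
Let $W_j$ be the least $m$ such that $\{i_{j+1},\dots,i_{j+m}\}=\{1,\dots,b\}$. There is $T<\infty$ with $\E[W_j\mid i_1,\dots,i_j]\le T$ for all $j\ge0$.
\end{assumption}
One can take $T=b$ for sequential selection, $T=2b-1$ when the order is reshuffled in every pass, and $T=b(1+\log b)$ for uniform i.i.d.\ selection. Always $T\ge b$.

Gan et al.\ further assume that $\nabla h_i$ is Lipschitz on the $\varepsilon$-neighborhood of the range of $\Dsf^\ast_{\sigma_i}$, where $\varepsilon=\sup_k\varepsilon_k$. Since $h_i$ is infinite off that range, for $\varepsilon>0$ this forces the range to be all of $\R^{n_i}$, which excludes priors with bounded support. We do not need this assumption. Define
\[
\mu\defn\frac1\gamma-\Lmax,\qquad K\defn\frac1\gamma+L,\qquad B\defn\frac{9\,T^{3/2}K^2}{\mu},\qquad \Delta\defn f(\ub^0)-\inf_{\Xcal}g.
\]
Our normalization gives $\inf h=0$, so $\Delta$ plays the role of the initial gap $f(\xb^0)-f^\ast$.

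\begin{theorem}
\label{Thm:Fixed}
Let Assumptions~\ref{As:Prior}--\ref{As:Rule} hold, let $0<\gamma<1/\Lmax$, and let $g$ be real analytic on $\R^n$. There is a constant $A$, independent of $t$ and of the denoiser errors, such that for all $t\ge1$
\[
\E\Big[\frac1t\sum_{k=1}^t\|\nabla f(\ub^k)\|\Big]\le\frac At+B\,\ebar_t
\qquad\text{and}\qquad
\E\Big[\frac1t\sum_{k=1}^t\|\xb^k-\ub^k\|^2\Big]\le T\,\ebar_t^2.
\]
\end{theorem}

The gradient norms here are not squared, and their average cannot decay faster than $1/t$ unless they all vanish. The iterates are not assumed to be bounded. The coefficient $B$ depends neither on the priors nor on the dimension. In the notation of~\cite{Gan2023}, the result reads as follows.

\begin{corollary}
\label{Cor:Compare}
Assume the hypotheses of Theorem~\ref{Thm:Fixed}.

\emph{(a)} Let the selection be sequential and $\eb^0=\zerob$. Suppose, as in~\cite{Gan2023}, that each $\nabla h_i$ is $\Mmax$-Lipschitz on the $\varepsilon$-neighborhood of the range of $\Dsf^\ast_{\sigma_i}$. Then
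\[
\min_{1\le i\le t}\|\nabla f(\xb^{ib})\|^2\le\frac{2A^2}{t^2}+2b^2\big(B+\sqrt b\,(L+\Mmax)\big)^2\,\ebar_{tb}^2.
\]

\emph{(b)} Let the selection be uniform i.i.d., and let $\Gsf$ have blocks $\Gsf_i(\xb)\defn\gamma^{-1}\big(\xb_i-\Dsf_{\sigma_i}(\xb_i-\gamma\nabla_ig(\xb))\big)$. Then
\[
\E\Big[\frac1t\sum_{k=1}^t\|\Gsf(\xb^{k-1})\|\Big]\le\frac At+2B\,\ebar_t.
\]
\end{corollary}

Part (a) is~\eqref{Eq:Old} with $t^2$ in place of $t$. For the quantity in part (b), Theorem~2 of~\cite{Gan2023} gives $O(t^{-1/2}+\ebar_t)$.

\medskip\noindent
The first term of~\eqref{Eq:Old} depends on the priors only through the initial gap, whereas $A$ may depend on their fine structure. Our second theorem removes this dependence. For $t\ge16$, let
\[
\ell(t)\defn\frac{\log t}{\log\log t}.
\]

\begin{theorem}
\label{Thm:Uniform}
Let Assumptions~\ref{As:Prior}--\ref{As:Rule} hold, let $0<\gamma<1/\Lmax$ and $t\ge16$, and let $g$ be a polynomial. Suppose that $R$ bounds the degree of $g$, the absolute values of its coefficients, $\Delta$, $\|\zb^0\|$, and $\|\ub^k\|$ for $0\le k\le t$. Then
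\[
\E\Big[\frac1t\sum_{k=1}^t\|\nabla f(\ub^k)\|\Big]\le C\,\frac{\ell(t)^{\,n-1}}{t}+B\,\ebar_t,
\]
where $C$ depends only on $n,\bm\sigma,\gamma,L,\Lmax,T$, and $R$. In particular, $C$ does not depend on the priors.
\end{theorem}

The bound on $\|\ub^k\|$ is automatic when $p_1\otimes\dots\otimes p_b$ is supported in $\Ball_R$, because $\ub^k$ is a posterior mean. Our third theorem shows that the logarithmic factor cannot be removed.

\begin{theorem}
\label{Thm:Lower}
Fix block sizes with $n>b$, noise levels $\bm\sigma$, constants $0<\Lmax\le L$, and a step $0<\gamma<1/\Lmax$. Put $R=2\sqrt n+2\|\bm\sigma\|^2/\gamma$. There is $c>0$ such that, for every sufficiently large $t$, there exist priors and a convex quadratic $g\ge0$ with the following property. For every sequence of block indices, BC-PnP with exact denoisers and $\xb^0=\ub^0=\zerob$ satisfies Assumptions~\ref{As:Prior} and~\ref{As:Data} with $\Xcal=\R^n$, satisfies the bounds by $R$ in Theorem~\ref{Thm:Uniform}, and has
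\[
\min_{0\le k\le t}\|\nabla f(\xb^k)\|\ge c\,\frac{\ell(t)^{\,n-b}}{t}.
\]
\end{theorem}

For $b=1$, Theorems~\ref{Thm:Uniform} and~\ref{Thm:Lower} show that the worst-case value of $\min_{k\le t}\|\nabla f(\xb^k)\|^2$ over this class, with exact denoisers, is
\[
\Theta\bigg(\frac1{t^2}\Big(\frac{\log t}{\log\log t}\Big)^{2n-2}\bigg).
\]
In that case our example has $g=0$, so the logarithmic factor is caused by the prior alone.

\medskip\noindent
It remains to check that the theory applies to blind problems.

\begin{proposition}
\label{Prop:Blind}
Let $g$ be twice continuously differentiable and bounded below on $\R^n$, as is~\eqref{Eq:Blind} for linear $\bm A(\cdot)$. Fix $\xb^0$ and $\zb^0$, and let Assumptions~\ref{As:Prior} and~\ref{As:Error} hold.

\emph{(a)} If the priors have bounded support and $\sup_k\varepsilon_k<\infty$, then Assumption~\ref{As:Data} holds with one ball $\Xcal$ for all $\gamma>0$.

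\emph{(b)} For arbitrary priors, suppose that $\sum_{k\ge0}\|\eb^k\|^2\le\mathcal E$ for a constant $\mathcal E$. Then there are a ball $\Xcal$ and $\gamma_0\in(0,1/\Lmax)$ such that Assumption~\ref{As:Data} holds for all $\gamma\le\gamma_0$.
\end{proposition}

The hypothesis of (b) holds for exact denoisers with $\eb^0=\zerob$. It also holds for square-summable errors under sequential or reshuffled selection.

\section{Conclusion}

The Gaussian smoothing built into an MMSE denoiser makes BC-PnP converge faster than generic nonconvex theory predicts. For analytic data-fidelity terms, the smallest squared gradient is $O(1/t^2)$ plus a multiple of the mean squared denoiser error. For polynomial data-fidelity terms, this rate holds uniformly over priors up to a power of $\log t/\log\log t$, and the power is determined exactly for one block.

\section*{Limitations}

The faster rate needs an analytic $g$, which~\cite{Gan2023} does not assume. Without analyticity we obtain only the rate $t^{-1/2}$ in~\eqref{Eq:Slow}. The constants $A$ and $C$ can grow very quickly with the dimension, so for large images and moderate $t$ the dimension-free bound~\eqref{Eq:Slow} may be the smaller one. For $b\ge2$, we show only that the best logarithmic exponent lies between $n-b$ and $n-1$. The priors in Theorem~\ref{Thm:Lower} have unbounded support, and the exponent could be smaller for priors supported in a fixed ball. The results concern stationarity rather than reconstruction quality, and we report no experiments.

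\newpage
\appendix
\noindent{\Large\textbf{Supplementary Material}}

\medskip
Sections~\ref{Sup:Fixed}--\ref{Sup:Blind} prove the results of Section~\ref{Sec:Analysis}. They rely on the lemmas in Section~\ref{Sup:Lemmas} and on the known facts collected in Section~\ref{Sup:Background}. Throughout,
\[
F\defn f\circ\Dsf^\ast,\qquad \rb^k\defn\nabla f(\ub^k),\qquad a_k\defn\|\ub^k-\ub^{k-1}\|,\qquad \eta_k\defn K\|\eb^{k-1}\|.
\]
For a fixed horizon $t$, we also use
\[
S\defn\sum_{k=0}^t\|\rb^k\|,\qquad Z\defn\Big(t\sum_{k=1}^t\eta_k^2\Big)^{1/2}\ge\sum_{k=1}^t\eta_k,\qquad \Scal\defn\Big\{\sum_{k=1}^t\eta_k^2\le\mu\Delta\Big\}.
\]
Thus $\Scal$ is the event that the accumulated error is small. These objects are functions of $i_1,\dots,i_t$, so the random variables take finitely many values. For a function $\Phi$ that is $C^1$ near $\Ball_\rho$, define
\[
s_\Phi(v)\defn\min\{\|\nabla\Phi(\zb)\|:\zb\in\Ball_\rho,\ \Phi(\zb)=v\},\qquad
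\Lambda_\rho(\Phi)\defn\int_{\Phi(\Ball_\rho)}\frac{dv}{s_\Phi(v)}.
\]
The function $s_\Phi$ is lower semicontinuous, hence measurable. Lemma~\ref{Lem:Main} reduces both upper bounds to estimating $\Lambda_\rho(\Phi)$ for some $\Phi$ close to $F$.

\section{Proof of Theorem~\ref{Thm:Fixed} and Corollary~\ref{Cor:Compare}}
\label{Sup:Fixed}

\begin{proof}[Proof of Theorem~\ref{Thm:Fixed}]
The second inequality follows from~\eqref{Eq:ErrSum}. For the first, we check the hypotheses of Lemma~\ref{Lem:Main}.

On $\Scal$, summing~\eqref{Eq:Descent} gives $f(\ub^k)\le f(\ub^0)+\Delta$ for $k\le t$. Hence $h(\ub^k)\le2\Delta$, and~\eqref{Eq:Coercive} gives $\varphi(\ub^k)\le2\gamma\Delta$. Since $\varphi$ is coercive, $\|\ub^k\|\le R$ on $\Scal$ for some $R$ that is independent of $t$ and of the errors. The numbers $\rho$ and $H$ in Lemma~\ref{Lem:Main} can then be chosen with the same independence.

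Take $\Phi=F$, which is real analytic by~\eqref{Eq:F} and~\eqref{Eq:Entire}. By the \L{}ojasiewicz inequality, $\Ball_\rho$ is covered by finitely many open sets, on the $j$th of which $\|\nabla F\|\ge c_j|F-v_j|^{\theta_j}$ with $c_j>0$, $v_j\in\R$, and $\theta_j\in(0,1)$. Therefore
\[
\frac1{s_F(v)}\le\sum_jc_j^{-1}|v-v_j|^{-\theta_j}.
\]
The right side is integrable over the bounded interval $F(\Ball_\rho)$, so $\Lambda_\rho(F)<\infty$. Lemma~\ref{Lem:Main} gives the theorem with $A=A(F)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Compare}]
(a) The additional assumption gives $\|\nabla f(\xb^k)\|\le\|\rb^k\|+(L+\Mmax)\|\eb^k\|$. Apply Theorem~\ref{Thm:Fixed} with $T=b$ and horizon $tb$, and use the Cauchy--Schwarz inequality on the errors:
\[
t\min_{1\le i\le t}\|\nabla f(\xb^{ib})\|\le\sum_{k=1}^{tb}\|\nabla f(\xb^k)\|\le A+tb\,\big(B+\sqrt b\,(L+\Mmax)\big)\ebar_{tb}.
\]
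Divide by $t$ and square.

(b) Under uniform i.i.d.\ selection,
\[
\E\big[\|\xb^k-\xb^{k-1}\|\,\big|\,i_1,\dots,i_{k-1}\big]=\frac\gamma b\sum_{i=1}^b\|\Gsf_i(\xb^{k-1})\|\ge\frac\gamma b\|\Gsf(\xb^{k-1})\|.
\]
Also $\|\xb^k-\xb^{k-1}\|\le a_k+\|\eb^k\|+\|\eb^{k-1}\|$. Lemma~\ref{Lem:Main} and~\eqref{Eq:ErrSum} now give
\[
\E\sum_{k=1}^t\|\Gsf(\xb^{k-1})\|\le\frac b{\gamma TK}\,(A+Bt\,\ebar_t)+\frac{2b\sqrt T}{\gamma}\,t\,\ebar_t.
\]
Since $b\le T$ and $\mu\le1/\gamma\le K$, we have $b/(\gamma TK)\le1$ and $2b\sqrt T/\gamma\le B$.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Uniform}}
\label{Sup:Uniform}

\begin{proof}
All constants in this proof depend only on the parameters listed in the theorem. By hypothesis, the radius $\rho$ in Lemma~\ref{Lem:Main} can be taken to be such a constant. By~\eqref{Eq:Grad}, $\|\rb^0\|$ is bounded by one. Put $\bar q_i\defn q_i/\sup q_i=\exp(-\varphi_i/\sigma_i^2)$.

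\emph{Step 1: bounds common to all priors.} We have $h(\ub^0)\le\Delta\le R$. By~\eqref{Eq:Envelope}, for $\zb\in\Ball_{2\rho}$,
\[
\varphi_i(\zb_i)\le\varphi(\zb)\le\gamma h(\ub^0)+\tfrac12\|\zb-\ub^0\|^2\le\gamma R+\tfrac12(2\rho+R)^2.
\]
Hence $\bar q_i(\zb_i)\ge c_0$ on $\Ball_{2\rho}$ for a constant $c_0>0$. By~\eqref{Eq:Entire} and Cauchy's estimates, the derivatives of $\bar q_i$ of order at most three are bounded on $\R^{n_i}$ by a constant. In view of~\eqref{Eq:F}, the number $H$ in Lemma~\ref{Lem:Main} can be taken to be a constant.

\emph{Step 2: polynomial approximation.} Let $d\ge4$, and let $Q_i$ be the Taylor polynomial of $\bar q_i$ of degree $d$ at the origin. Fix $\wb\in\mathbb C^{n_i}$ with $\|\wb\|\le2\rho+1$, and put $\kappa_i=(2\rho+1)^2/(2\sigma_i^2)$. By~\eqref{Eq:Entire}, the entire function $\zeta\mapsto\bar q_i(\zeta\wb)$ is bounded by $e^{\kappa_id}$ on the circle $|\zeta|=\sqrt d$. Its $l$th Taylor coefficient is thus at most $e^{\kappa_id}d^{-l/2}$ in modulus. Summing over $l>d$ gives
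\[
|\bar q_i(\wb)-Q_i(\wb)|\le e^{\kappa_id}\,d^{-d/2}.
\]
By Cauchy's estimates, the same bound holds, up to a constant factor, for the first and second derivatives of $\bar q_i-Q_i$ at real points of norm at most $2\rho$. In particular, $Q_i\ge c_0/2$ there once $d$ exceeds a constant.

\emph{Step 3: a surrogate with rational gradient.} On a neighborhood of $\Ball_{2\rho}$, define
\[
\psi(\zb)\defn-\sum_i\sigma_i^2\log Q_i(\zb_i),\qquad
\Phi(\zb)\defn g(\zb-\nabla\psi(\zb))+\frac1\gamma\Big(\psi(\zb)-\frac12\|\nabla\psi(\zb)\|^2\Big).
\]
This is~\eqref{Eq:F} with $Q_i$ in place of $\bar q_i$. The pair $(F,\nabla F)$ is a smooth function of $\zb$, of the coefficients of $g$, and of the derivatives of the $\bar q_i$ of order at most two. That function is Lipschitz on the compact convex set where all these arguments are bounded by constants and the values of the $\bar q_i$ are at least $c_0/2$. Consequently there is a constant $C_\ast\ge2$ such that, for all $d\ge C_\ast^4$,
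\[
|\Phi-F|+\|\nabla\Phi-\nabla F\|\le C_\ast^d\,d^{-d/2}\le d^{-d/4}\quad\text{on }\Ball_{2\rho}.
\]
Choose $d=\lceil C_\ast^4+16\,\ell(t)\rceil$. Since $\ell(t)\ge\sqrt{\log t}$, we have $\log d\ge\frac12\log\log t$. Thus $d\log d\ge8\log t$, and $d^{-d/4}\le t^{-2}$.

Differentiation removes the logarithms from $\Phi$. So $\nabla\Phi$ is rational, its denominator is a power of $\prod_iQ_i$, and all degrees are at most a constant times $d$. Lemma~\ref{Lem:Talweg} bounds $\Lambda_\rho(\Phi)$ by a constant times $\ell(t)^{n-1}$. Lemma~\ref{Lem:Main} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Lower}}
\label{Sup:Lower}

\begin{proof}
Here $C$ denotes constants that depend only on the parameters fixed in the theorem and may change from line to line. Let $d$ be a large odd integer, and put
\[
N\defn d^{\,n-b},\qquad \lambda\defn d^{\,d},\qquad \delta\defn\frac{\gamma\mu N^2}{4096\,t}.
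\]
We assume that
\begin{equation}
\label{Eq:SmallDelta}
\delta\le d^{-C_0d}
\end{equation}
for a sufficiently large constant $C_0$. Step~5 chooses $d$ so that this holds.

\emph{Step 1: a polynomial with a long valley.} Write $x_{[1]},\dots,x_{[n]}$ for the scalar coordinates of $\xb$, and $\Csf_m(\cos\vartheta)=\cos m\vartheta$ for the Chebyshev polynomials. For $1\le j<n$, let $\phi_j=\Csf_d$ if coordinates $j$ and $j+1$ lie in the same block, and let $\phi_j$ be the identity otherwise. Define
\[
P(\xb)\defn x_{[1]}+\lambda\sum_{j=1}^{n-1}\big(x_{[j+1]}-\phi_j(x_{[j]})\big)^2=P_0(\xb)+\sum_{i=1}^bP_i(\xb_i).
\]
Here $P_0$ collects the $b-1$ quadratic terms that link different blocks, and $P_i$ collects the terms within block $i$. Since $d$ is odd, $P(\zerob)=0$.

The valley of $P$ is the curve $\bm c(s)$ given by $c_1(s)=s$ and $c_{j+1}=\phi_j\circ c_j$. Each $c_j$ is a Chebyshev polynomial of degree at most $N$, and $c_n=\Csf_N$. Therefore
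\begin{equation}
\label{Eq:Curve}
|c_j(s)|\le1,\qquad |c_j'(s)|\le2N/\sqrt3\qquad\text{for }|s|\le1/2.
\end{equation}

Set $g\defn\delta P_0/\gamma$. This is a nonnegative convex quadratic whose coefficients are at most $C\delta\lambda$. For large $d$, it satisfies Assumption~\ref{As:Data} on $\R^n$, and its degree and coefficients are bounded by $R$.

\emph{Step 2: the priors.} Let $\mathsf{Lap}$ be the Laplacian, and define the polynomial
\[
\widetilde P_i\defn\sum_{l=0}^d\frac{(-\sigma_i^2/2)^l}{l!}\,\mathsf{Lap}^lP_i .
\]
On polynomials, convolution with $\mathcal N(\zerob,\sigma_i^2\Ibf)$ acts as $\exp(\sigma_i^2\mathsf{Lap}/2)$. It therefore maps $\widetilde P_i$ to $P_i$. Both polynomials have degree at most $2d$. The absolute values of their coefficients sum to at most $d^{Cd}$, because that sum is at most $3^d$ for $\Csf_d$, and $\mathsf{Lap}$ increases it by a factor of at most $(2d)^2$.

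Let $p_i$ have density proportional to
\[
m_i(\xb_i)\defn\Big(1-\tfrac12\sin\big(2\delta\widetilde P_i(\xb_i)/\sigma_i^2\big)\Big)\,e^{-\delta^2\|\xb_i\|^2}.
\]
This function is integrable and takes values in $(0,3/2]$, so Assumption~\ref{As:Prior} holds. From $|\frac12\sin2y-y|\le y^2$ we get
\[
\big|m_i(\xb_i)-1+\delta\widetilde P_i(\xb_i)/\sigma_i^2\big|\le\delta^2d^{Cd}(1+\|\xb_i\|)^{4d}.
\]
Convolve with the Gaussian density and with its gradient. Gaussian moments of order at most $4d+1$ are bounded by $d^{Cd}$, so
\[
m_i\ast\mathcal N(\zerob,\sigma_i^2\Ibf)=1-\delta P_i/\sigma_i^2+O(\delta^2d^{Cd})\quad\text{in }C^1([-3,3]^{n_i}).
\]
The left side is proportional to $q_i$. It is at most $3/2$ everywhere and, by~\eqref{Eq:SmallDelta}, at least $1/2$ on this cube. Hence, on $[-3,3]^n$,
\begin{equation}
\label{Eq:PhiApprox}
\varphi\le\|\bm\sigma\|^2\log3,\qquad \|\nabla\varphi-\delta\nabla(P-P_0)\|\le\delta^2d^{Cd},\qquad \|\nabla\varphi\|\le\delta d^{Cd}.
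\end{equation}

Let $\Qcal\defn[-2,2]^n$ and $\xb\in\Qcal$. The map $\zb\mapsto\xb+\nabla\varphi(\zb)$ sends the closed unit ball about $\xb$ into itself. By Brouwer's theorem, $\xb=\Dsf^\ast(\zb)$ for some $\zb$ in that ball, and then $\|\zb-\xb\|\le\delta d^{Cd}$. By~\eqref{Eq:Grad}, $\gamma\nabla h(\xb)=\nabla\varphi(\zb)$. The Hessian of $P-P_0$ is bounded by $d^{Cd}$ on $[-3,3]^n$. Together with~\eqref{Eq:PhiApprox} and~\eqref{Eq:SmallDelta}, this gives
\begin{equation}
\label{Eq:fApprox}
\|\gamma\nabla f-\delta\nabla P\|\le\delta^2d^{Cd}\le\delta/\lambda,\qquad |\gamma f-\gamma f(\zerob)-\delta P|\le\delta\qquad\text{on }\Qcal.
\end{equation}
The second estimate follows by integrating the first from the origin. Taking $\xb=\zerob$ above gives $\zb^0$ with $\ub^0=\zerob$ and $\|\zb^0\|\le1$. Moreover, $\Delta=h(\zerob)\le\varphi(\zb^0)/\gamma\le R$. Finally,~\eqref{Eq:Update} and~\eqref{Eq:PhiApprox} show that
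\begin{equation}
\label{Eq:SmallStep}
\xb^{k-1}\in\Qcal\quad\Longrightarrow\quad\|\xb^k-\xb^{k-1}\|\le\delta d^{Cd}\le1/\lambda.
\end{equation}

\emph{Step 3: the gradient in the valley.} Define
\[
\mathcal V\defn\{\xb\in\Qcal:|x_{[1]}|\le1/2,\ f(\xb)\le f(\zerob)\}.
\]
Let $\xb\in\mathcal V$. By~\eqref{Eq:fApprox}, $P(\xb)\le1$, so $|x_{[j+1]}-\phi_j(x_{[j]})|\le2\lambda^{-1/2}$ for every $j$. On $[-1-d^{-2},1+d^{-2}]$ we have $|\Csf_d|\le\cosh\sqrt2<3$. Markov's inequality for polynomials then gives $|\Csf_d'|\le3d^2$ and $|\Csf_d''|\le3d^4$ on that interval. Since $\lambda$ exceeds any fixed power of $d$ for large $d$, induction on $j$ yields
\begin{equation}
\label{Eq:Tube}
|x_{[j]}-c_j(x_{[1]})|\le d^C\lambda^{-1/2}\le d^{-2},\qquad 1\le j\le n.
\end{equation}

Define $\bm\chi\in\R^n$ by $\chi_1=1$ and $\chi_{j+1}=\phi_j'(x_{[j]})\chi_j$. Each squared term of $P$ has zero derivative in the direction $\bm\chi$, so $\langle\nabla P(\xb),\bm\chi\rangle=1$. By~\eqref{Eq:Tube} and the derivative bounds on $\Csf_d$, we have $|\chi_j-c_j'(x_{[1]})|\le d^C\lambda^{-1/2}$. Hence~\eqref{Eq:Curve} gives $\|\bm\chi\|\le2\sqrt nN$. With~\eqref{Eq:fApprox}, we conclude that
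\begin{equation}
\label{Eq:GradLower}
\|\nabla f(\xb)\|\ge\frac\delta\gamma\Big(\frac1{2\sqrt nN}-\frac1\lambda\Big)\ge\frac{\delta}{4\gamma\sqrt nN}=\frac{\mu N}{16384\sqrt n\,t}\qquad\text{for }\xb\in\mathcal V.
\end{equation}

\emph{Step 4: the iterates stay in the valley for $t$ steps.} The denoisers are exact, so $\ub^k=\xb^k$, and $f(\xb^k)$ is nonincreasing by~\eqref{Eq:Descent}. If $\xb^{k-1}\in\mathcal V$ and $|x^{k-1}_{[1]}|\le1/4$, then~\eqref{Eq:Tube} and~\eqref{Eq:SmallStep} give $\xb^k\in\mathcal V$. As $\xb^0\in\mathcal V$, it suffices to show that $|x^k_{[1]}|\le1/4$ for all $k\le t$.

Suppose that $k\le t$ is the first index at which this fails. Then $\xb^0,\dots,\xb^k\in\mathcal V$. Assume that $x^k_{[1]}>1/4$; the other sign is treated in the same way. The points $\cos(l\pi/N)$, at which $\Csf_N$ alternates between $1$ and $-1$, are spaced at most $\pi/N$ apart. At least $N/(4\pi)-1$ of them lie in $[0,1/4]$.

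For each such point $s$, consider the first iterate whose first coordinate is at least $s$. By~\eqref{Eq:SmallStep}, that coordinate is within $1/\lambda$ of $s$. By~\eqref{Eq:Curve} and~\eqref{Eq:Tube}, the last coordinate of the same iterate is within $1/2$ of $\Csf_N(s)$. These iterates occur in the order of the points $s$, and the last coordinate changes by at least $1$ from each to the next. For large $d$, therefore,
\[
\sum_{j=1}^ka_j\ge\frac N{4\pi}-2\ge\frac N{16}.
\]
On the other hand, $P(\xb^k)\ge-1/2$, so~\eqref{Eq:fApprox} gives $f(\zerob)-f(\xb^k)\le2\delta/\gamma$. By~\eqref{Eq:Descent} and the Cauchy--Schwarz inequality,
\[
\sum_{j=1}^ka_j\le\Big(\frac{8t\delta}{\gamma\mu}\Big)^{1/2}=\frac N{\sqrt{512}}<\frac N{16}.
\]
This contradiction shows that $\xb^0,\dots,\xb^t\in\mathcal V\subset\Ball_R$.

\emph{Step 5: the choice of $d$.} Let $d$ be the largest odd integer not exceeding $\ell(t)/(C_0+2n)$. Then $d\to\infty$ as $t\to\infty$. Since $d\le\log t$, we have $(C_0+2n)\,d\log d\le\log t$. As $\gamma\mu\le1$, it follows that $\delta\le d^{2n}/t\le d^{-C_0d}$, which is~\eqref{Eq:SmallDelta}. The theorem now follows from~\eqref{Eq:GradLower} and $N=d^{\,n-b}$.
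\end{proof}

\section{Proof of Proposition~\ref{Prop:Blind}}
\label{Sup:Blind}

\begin{proof}
(a) Each $\ub_i^k$ is a posterior mean, so it lies in the closed convex hull of the support of $p_i$. Also $\|\eb^k\|\le\|\eb^0\|+\sqrt b\,\sup_j\varepsilon_j$. All $\ub^k$ and $\xb^k$ thus lie in a ball that does not depend on $\gamma$, and $\nabla g$ is Lipschitz on that ball.

(b) By~\eqref{Eq:Reg}, the function $\gamma h$ does not depend on $\gamma$. Set
\[
V_0\defn\gamma h(\ub^0)+g(\ub^0)-\inf g+5\mathcal E.
\]
The set $\{\varphi\le V_0\}$ is bounded, and it contains $\ub^0$ by~\eqref{Eq:Coercive}. Recall that $\|\eb^k\|\le\sqrt{\mathcal E}$ and that $\nabla g$ and $\Dsf^\ast$ are continuous. Hence there is a ball $\Xcal$ such that, for every $\gamma\le1$,
\[
\varphi(\ub^{k-1})\le V_0\quad\Longrightarrow\quad\ub^{k-1},\xb^{k-1},\ub^k,\xb^k\in\Xcal.
\]
Let $L=\Lmax>0$ be a Lipschitz constant of $\nabla g$ on $\Xcal$, and put $\gamma_0=\min\{1,1/(2L)\}$. For $\gamma\le\gamma_0$ we have $\gamma K^2/\mu\le9/2$. Suppose that $\varphi(\ub^j)\le V_0$ for all $j<k$. Then the first $k$ iterations take place in $\Xcal$, so~\eqref{Eq:Descent} holds for them. By~\eqref{Eq:Coercive},
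\[
\varphi(\ub^k)\le\gamma h(\ub^k)\le\gamma h(\ub^0)+\gamma\big(g(\ub^0)-\inf g\big)+\frac{\gamma K^2}{\mu}\mathcal E\le V_0.
\]
The claim follows by induction.
\end{proof}

\section{Technical lemmas}
\label{Sup:Lemmas}

\begin{lemma}
\label{Lem:Step}
Let Assumptions~\ref{As:Prior} and~\ref{As:Data} hold, and let $0<\gamma<1/\Lmax$. For every $k\ge1$,
\begin{align}
f(\ub^k)&\le f(\ub^{k-1})-\frac\mu4a_k^2+\frac{\eta_k^2}{\mu},\label{Eq:Descent}\\
\|\zb^k-\zb^{k-1}\|&\le\gamma\big(\|\rb^{k-1}\|+\eta_k\big),\label{Eq:ZStep}\\
\rb^k&=(\Ibf-\Ubf_{i_k}\Ubf_{i_k}^{\mathsf T})\rb^{k-1}+\wb^k\quad\text{with}\quad\|\wb^k\|\le Ka_k+\eta_k.\label{Eq:Residual}
\end{align}
\end{lemma}

\begin{proof}
Let $i=i_k$ and $\db=\ub_i^k-\ub_i^{k-1}$, so that $\|\db\|=a_k$. Since $\xb^{k-1}=\ub^{k-1}+\eb^{k-1}$,
\begin{equation}
\label{Eq:Input}
\zb_i^k=\ub_i^{k-1}-\gamma\nabla_ig(\ub^{k-1})+\gamma\xib\quad\text{with}\quad\|\xib\|\le\eta_k.
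\end{equation}
By~\eqref{Eq:Envelope}, $\gamma h(\ub^{k-1})\ge\varphi(\zb^k)-\frac12\|\zb^k-\ub^{k-1}\|^2$. By~\eqref{Eq:Reg}, the same relation holds with equality for $\ub^k$. Subtracting gives
\[
h(\ub^k)-h(\ub^{k-1})\le\frac{\|\zb_i^k-\ub_i^{k-1}\|^2-\|\zb_i^k-\ub_i^k\|^2}{2\gamma}
=\langle\xib-\nabla_ig(\ub^{k-1}),\db\rangle-\frac{a_k^2}{2\gamma}.
\]
Block smoothness gives $g(\ub^k)-g(\ub^{k-1})\le\langle\nabla_ig(\ub^{k-1}),\db\rangle+\frac12\Lmax a_k^2$. Add the two inequalities and use $\eta_ka_k\le\mu a_k^2/4+\eta_k^2/\mu$ to obtain~\eqref{Eq:Descent}.

By~\eqref{Eq:Grad}, $\rb^k=\nabla g(\ub^k)+(\zb^k-\ub^k)/\gamma$ for all $k\ge0$. Thus~\eqref{Eq:Input} reads $\zb_i^k-\zb_i^{k-1}=\gamma(\xib-\rb_i^{k-1})$, which gives~\eqref{Eq:ZStep}. The same two formulas give~\eqref{Eq:Residual} with
\[
\wb^k=\nabla g(\ub^k)-\nabla g(\ub^{k-1})+\Ubf_i(\xib-\db/\gamma).\qedhere
\]
\end{proof}

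\begin{lemma}
\label{Lem:Wait}
Let Assumptions~\ref{As:Prior}--\ref{As:Rule} hold, and let $0<\gamma<1/\Lmax$. Then
\begin{gather}
\E\sum_{k=0}^t\|\eb^k\|^2\le Tt\,\ebar_t^2,\qquad \E Z\le K\sqrt T\,t\,\ebar_t,\label{Eq:ErrSum}\\
\E S\le Y\defn T\Big(\|\rb^0\|+K\,\E\sum_{k=1}^ta_k+\E Z\Big).\label{Eq:GradSum}
\end{gather}
\end{lemma}

\begin{proof}
An error present at time $j$ is overwritten no later than time $j+W_j$. Hence
\[
\sum_{k=0}^t\|\eb^k\|^2\le W_0\|\eb^0\|^2+\sum_{j=1}^tW_j\varepsilon_j^2.
\]
Taking expectations gives the first part of~\eqref{Eq:ErrSum}, and Jensen's inequality gives the second.

Put $\wb^0=\rb^0$. Unrolling~\eqref{Eq:Residual} gives $\rb^k=\sum_{j=0}^k\Pi_{j,k}\wb^j$, where $\Pi_{j,k}$ projects onto the blocks not selected at times $j+1,\dots,k$. This projection is zero for $k\ge j+W_j$, so $S\le\sum_{j=0}^tW_j\|\wb^j\|$. Since $\wb^j$ is determined by $i_1,\dots,i_j$, we have $\E[W_j\|\wb^j\|]\le T\,\E\|\wb^j\|$. This proves~\eqref{Eq:GradSum}.
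\end{proof}

Because $h\ge0$, summing~\eqref{Eq:Descent} gives
\begin{equation}
\label{Eq:SquareSum}
\frac\mu4\sum_{k=1}^ta_k^2\le\Delta+\frac1\mu\sum_{k=1}^t\eta_k^2.
\end{equation}
Hence $\sum_ka_k\le2\sqrt{t\Delta/\mu}+2Z/\mu$. Without any analyticity, Lemma~\ref{Lem:Wait} therefore yields
\begin{equation}
\label{Eq:Slow}
\E\Big[\frac1t\sum_{k=1}^t\|\nabla f(\ub^k)\|\Big]\le\frac{T\|\rb^0\|}t+2TK\sqrt{\frac\Delta{\mu t}}+B\,\ebar_t.
\end{equation}
The next lemma improves the middle term. The errors can make the objective cross the same level many times. We charge the first crossing of each level to $\Lambda_\rho$ and all later crossings to the errors.

\begin{lemma}
\label{Lem:Main}
Let Assumptions~\ref{As:Prior}--\ref{As:Rule} hold, let $0<\gamma<1/\Lmax$, and let $g$ be $C^2$. Fix $t\ge1$, and suppose that $\|\ub^k\|\le R$ for $0\le k\le t$ on the event $\Scal$. Let
\[
\rho>\|\zb^0\|+\sqrt b\,\Big(R+\gamma\max_{\Ball_R}\|\nabla g\|+\gamma\sqrt{\mu\Delta}\Big),
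\]
and let $H\ge1$ be such that $\|\Jsf\Dsf^\ast\|$ and $\|\nabla^2F\|$ are at most $H/(1+\gamma)$ on $\Ball_\rho$. Let $\Phi$ be $C^1$ near $\Ball_\rho$, with $\Lambda_\rho(\Phi)<\infty$ and
\[
|\Phi-F|\le t^{-2},\qquad\|\nabla\Phi-\nabla F\|\le t^{-2}\qquad\text{on }\Ball_\rho.
\]
Then both $\E S$ and $TK\,\E\sum_{k=1}^ta_k$ are at most $A(\Phi)+Bt\,\ebar_t$, where
\[
A(\Phi)\defn1+2T\|\rb^0\|+\frac{6TK}{\sqrt\mu}+\frac{4T^2K^2H}{\mu}\,\Lambda_\rho(\Phi).
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_\rho(\Phi)$. We first prove the pathwise bound
\begin{equation}
\label{Eq:Pathwise}
\sum_{k=1}^ta_k\le\frac{3Z}\mu+\frac3{\sqrt\mu}+\frac2{\sqrt\mu}\sqrt{\Lambda H(S+Z+1)}.
\end{equation}
Off $\Scal$ we have $\Delta<\sum_k\eta_k^2/\mu$. Then~\eqref{Eq:SquareSum} gives $\sum_ka_k\le\sqrt8\,Z/\mu$, which implies~\eqref{Eq:Pathwise}. We now work on $\Scal$, where $\eta_k\le\sqrt{\mu\Delta}$. Each block of $\zb^k$ is either a block of $\zb^0$ or of the form~\eqref{Eq:Input}, so $\zb^0,\dots,\zb^t\in\Ball_\rho$.

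\emph{Step 1: record values.} Define
\[
\Phi_k\defn\Phi(\zb^k),\qquad m_k\defn\min_{0\le j\le k}\Phi_j,\qquad \pi_k\defn m_{k-1}-m_k\ge0,\qquad y_k\defn\Phi_k-m_k\ge0.
\]
Put $\beta_k\defn\eta_k^2/\mu+2t^{-2}$ and $\nu_k\defn y_{k-1}-y_k+\beta_k$. Since $F(\zb^k)=f(\ub^k)$, inequality~\eqref{Eq:Descent} gives
\[
\frac\mu4a_k^2\le\Phi_{k-1}-\Phi_k+\beta_k=\pi_k+\nu_k.
\]
We have $\nu_k\ge0$: if $\pi_k=0$ this follows from the display, and if $\pi_k>0$ then $y_k=0$. Moreover, $\sum_k\nu_k\le\sum_k\beta_k$ because $y_0=0$. Taking square roots and applying the Cauchy--Schwarz inequality,
\begin{equation}
\label{Eq:Split}
\frac{\sqrt\mu}2\sum_{k=1}^ta_k\le\sum_{k=1}^t\sqrt{\pi_k}+\Big(t\sum_{k=1}^t\beta_k\Big)^{1/2}\le\sum_{k=1}^t\sqrt{\pi_k}+\frac Z{\sqrt\mu}+\sqrt2.
\end{equation}

\emph{Step 2: first crossings.} By~\eqref{Eq:Grad}, $\|\nabla F(\zb^{k-1})\|\le H\|\rb^{k-1}\|/(1+\gamma)$. Combining this with~\eqref{Eq:ZStep} and the bound on $\nabla^2F$, we find that on the segment from $\zb^{k-1}$ to $\zb^k$
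\[
\|\nabla\Phi\|\le\omega_k\defn H\big(\|\rb^{k-1}\|+\eta_k\big)+t^{-2}.
\]
If $\pi_k>0$, then $\Phi_k=m_k<m_{k-1}\le\Phi_{k-1}$. Every $v\in(m_k,m_{k-1})$ is then a value of $\Phi$ on that segment, so $s_\Phi(v)\le\omega_k$. These intervals are disjoint, and hence $\sum_k\pi_k/\omega_k\le\Lambda$. It follows that
\[
\sum_{k=1}^t\sqrt{\pi_k}\le\Big(\Lambda\sum_{k=1}^t\omega_k\Big)^{1/2}\le\sqrt{\Lambda H(S+Z+1)}.
\]
Together with~\eqref{Eq:Split}, this proves~\eqref{Eq:Pathwise}.

\emph{Step 3: absorption.} The inequality $2\sqrt{xy}\le x/2+2y$ gives
\[
\frac{2TK}{\sqrt\mu}\sqrt{\Lambda H(S+Z+1)}\le\frac{S+Z+1}2+\frac{2T^2K^2H\Lambda}\mu.
\]
Insert~\eqref{Eq:Pathwise} into the definition of $Y$ in~\eqref{Eq:GradSum}, and use $\E S\le Y$. The result is
\[
Y\le\frac Y2+\frac{A(\Phi)}2+\Big(T+\frac12+\frac{3TK}\mu\Big)\E Z.
\]
Since $Y$ is finite, $T\ge1$, and $K\ge\mu$, we get $Y\le A(\Phi)+(9TK/\mu)\,\E Z$. By~\eqref{Eq:ErrSum}, this is at most $A(\Phi)+Bt\,\ebar_t$. Both quantities in the statement are at most $Y$.
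\end{proof}

\begin{lemma}
\label{Lem:Talweg}
Let $\Phi$ be smooth near $\Ball_{2\rho}\subset\R^n$, with $\nabla\Phi=\bm P/Q$. Suppose that $Q$ and the components of $\bm P$ are polynomials of degree at most $m$, where $m\ge1$, and that $Q$ has no zero in $\Ball_{2\rho}$. Then $\Lambda_\rho(\Phi)\le C_n\,\rho\,m^{n-1}$, where $C_n$ depends only on $n$.
\end{lemma}

\begin{proof}
Fix $\tau>0$. For $\|\zb\|<2\rho$, define
\[
V(\zb)\defn\|\nabla\Phi(\zb)\|^2+\frac\tau{4\rho^2-\|\zb\|^2},
\]
and let $\Omega\defn\{\zb:\|\zb\|<2\rho,\ \bm P(\zb)\ne\zerob\}$. The map $(\zb,\zeta)\mapsto\nabla V(\zb)-\zeta\nabla\Phi(\zb)$ from $\Omega\times\R$ to $\R^n$ is smooth and semialgebraic. By Sard's theorem, it has a regular value $\bm\alpha$ with $\|\bm\alpha\|\le\tau$. The fiber over $\bm\alpha$ is semialgebraic of dimension at most one. The same is true of its projection
\[
\Gamma\defn\{\zb\in\Omega:\nabla V(\zb)-\bm\alpha\text{ is a multiple of }\nabla\Phi(\zb)\}.
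\]

\emph{The curve $\Gamma$ is short.} It is defined by two strict inequalities and one equation. The equation says that the sum of the squared $2\times2$ minors of $(\nabla V-\bm\alpha,\nabla\Phi)$ vanishes. After clearing denominators, all three polynomials have degree at most an absolute constant times $m$.

For each $j$ and all but finitely many $s$, the slice $\Gamma\cap\{z_{[j]}=s\}$ is finite. It is defined in $n-1$ variables, so the component bound in Section~\ref{Sup:Geometry} shows that it has at most $C_n'm^{n-1}$ points. (For $n=1$, it has at most one.) The length of an arc is at most the sum of the total variations of its coordinates. Hence
\[
\operatorname{length}(\Gamma)\le\sum_{j=1}^n\int_{-2\rho}^{2\rho}\#\big(\Gamma\cap\{z_{[j]}=s\}\big)\,ds\le4nC_n'\,\rho\,m^{n-1}.
\]

\emph{The curve $\Gamma$ meets almost every level at nearly minimal slope.} By Sard's theorem, almost every $v\in\Phi(\Ball_\rho)$ is a regular value of $\Phi$. Fix such a $v$. Since $V$ tends to infinity at the boundary of $\Ball_{2\rho}$, the function $V(\zb)-\langle\bm\alpha,\zb\rangle$ attains its minimum over $\{\|\zb\|<2\rho,\ \Phi(\zb)=v\}$ at some point $\zb_v$. The Lagrange condition gives $\zb_v\in\Gamma$. Comparing with a point of $\Ball_\rho$ that attains $s_\Phi(v)$, we obtain
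\[
\|\nabla\Phi(\zb_v)\|^2\le s_\Phi(v)^2+\tau',\qquad\tau'\defn\frac\tau{3\rho^2}+3\rho\tau.
\]
Let $\dot\Phi$ be the derivative of $\Phi$ with respect to arc length on the arcs of $\Gamma$. The one-dimensional area formula gives
\[
\operatorname{length}(\Gamma)\ge\int_\Gamma\frac{|\dot\Phi|}{\|\nabla\Phi\|}
=\int_\R\ \sum_{\zb\in\Gamma,\ \Phi(\zb)=v}\frac{1}{\|\nabla\Phi(\zb)\|}\,dv
\ge\int_{\Phi(\Ball_\rho)}\frac{dv}{\sqrt{s_\Phi(v)^2+\tau'}}.
\]
The upper bound on the length does not depend on $\tau$. Let $\tau\downarrow0$ and apply monotone convergence.
\end{proof}

\section{Background material}
\label{Sup:Background}

\subsection{Facts from real geometry}
\label{Sup:Geometry}

\textbf{\L{}ojasiewicz inequality}~\cite{Lojasiewicz1963}. If $\Phi$ is real analytic near $\zb_0$, there are $c>0$ and $\theta\in(0,1)$ such that $\|\nabla\Phi(\zb)\|\ge c\,|\Phi(\zb)-\Phi(\zb_0)|^\theta$ for all $\zb$ near $\zb_0$.

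\medskip\noindent
\textbf{Semialgebraic curves}~\cite[Chapter~5]{Basu2006}. The projection of a semialgebraic set is semialgebraic and has no larger dimension. A semialgebraic set of dimension at most one is a finite disjoint union of points and $C^1$ arcs. Each coordinate function has only finitely many infinite fibers on such a set.

\medskip\noindent
\textbf{Component bound} (Oleinik--Petrovsky, Thom, Milnor; see~\cite[Chapter~7]{Basu2006}). A subset of $\R^k$ defined by sign conditions on three polynomials of degree at most $m$, with $m\ge1$, has at most $C(k)\,m^k$ connected components.

\subsection{MMSE denoisers and their regularizers}

The following facts are known or elementary; see~\cite{Gribonval2011,Xu2020,Pritchard2026}. We include the short derivations.

The Gaussian density $\mathcal G_i$ with covariance $\sigma_i^2\Ibf$ is entire, and $|\mathcal G_i(\vb+\mathrm i\wb)|=\mathcal G_i(\vb)\exp(\|\wb\|^2/(2\sigma_i^2))$ for real $\vb,\wb$. Integrating against $p_i$ shows that $q_i$ extends to an entire function with
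\begin{equation}
\label{Eq:Entire}
|q_i(\vb+\mathrm i\wb)|\le\Big(\sup_{\R^{n_i}}q_i\Big)\exp\frac{\|\wb\|^2}{2\sigma_i^2}.
\end{equation}
On $\R^{n_i}$, the density $q_i$ is positive, and it vanishes at infinity by dominated convergence. Hence $\varphi$ is real analytic and coercive.

The Jacobian $\Jsf\Dsf^\ast=\Ibf-\nabla^2\varphi$ is block diagonal. Its $i$th block is the posterior covariance divided by $\sigma_i^2$, which is positive definite under Assumption~\ref{As:Prior}. So $\Dsf^\ast$ is the gradient of a strictly convex function and is a diffeomorphism onto an open set.

For $\ub=\Dsf^\ast(\zb)$, the function $\wb\mapsto\varphi(\wb)-\frac12\|\wb-\ub\|^2$ is concave and stationary at $\wb=\zb$. This gives the envelope formula of~\cite{Pritchard2026},
\begin{equation}
\label{Eq:Envelope}
\gamma h(\ub)=\max_{\wb\in\R^n}\Big\{\varphi(\wb)-\frac12\|\wb-\ub\|^2\Big\}.
\end{equation}
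The choice $\wb=\ub$ shows that
\begin{equation}
\label{Eq:Coercive}
\gamma h(\ub)\ge\varphi(\ub)\ge0,
\end{equation}
and both sides vanish at a minimizer of $\varphi$. Finally,~\eqref{Eq:Reg} gives
\begin{equation}
\label{Eq:F}
F(\zb)=g(\zb-\nabla\varphi(\zb))+\frac1\gamma\Big(\varphi(\zb)-\frac12\|\nabla\varphi(\zb)\|^2\Big).
\end{equation}
Differentiate this identity and use the symmetry and invertibility of $\Jsf\Dsf^\ast$. For $\ub=\Dsf^\ast(\zb)$, we obtain
\begin{equation}
\label{Eq:Grad}
\nabla h(\ub)=\frac{\zb-\ub}\gamma,\qquad\nabla F(\zb)=\Jsf\Dsf^\ast(\zb)\,\nabla f(\ub).
\end{equation}

\end{document}
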